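# Stability and Convergence of Self-Tuning Regulators with Vanishing Dither Under Deterministic Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stochastic gradient and least squares self-tuning regulators are analyzed for an individual disturbance sequence. The plant is minimum phase and coprime, with known order, unit delay, and known input gain. The disturbance has positive power and is bounded or, more generally, uniformly square integrable. The only change made to the algorithms is an independent random dither, which may vanish faster than every power of time. The stochastic gradient regulator is shown to be almost surely stable in mean square for every such disturbance, with a power gain that depends only on the plant. This is false without the dither. The least squares regulator is shown to be stable for almost every plant whenever the disturbance has a spectral density bounded away from zero, with no positive real condition. Finally, when the regressor contains a past input, either algorithm converges to the true parameter for every identifiable plant if and only if the sample autocorrelations of the disturbance tend to zero.**

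## I. INTRODUCTION

Kulkarni and Horn [9] showed that convergence of the Robbins–Monro algorithm is a property of the individual noise sequence. For a large class of functions, the iterates converge if and only if that sequence satisfies the Kushner–Clark condition. They closed by asking how far this point of view extends to adaptive control. The difficulty there is feedback. A poor estimate destabilizes the loop that produces the data, so neither the estimates nor the signals are known to be bounded.

In this paper, we take up the question for the self-tuning regulator of Åström and Wittenmark [1]. The plant is

$$y_{n+1}=\theta_*^T\phi_n+u_n+w_{n+1},\qquad \phi_n=(y_n,\dots,y_{n-p+1},u_{n-1},\dots,u_{n-q})^T \tag{1}$$

for $n\ge1$. Here $p\ge1$, $q\ge0$, $d=p+q$, the vector $\theta_*\in\mathbb R^d$ is unknown, and $w_n$ is a disturbance. The input gain is known and has been scaled to one. The regulator is

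$$u_n=-\theta_n^T\phi_n+\nu_n,\qquad \theta_{n+1}=\theta_n+R_n^{-1}\phi_ne_{n+1} \tag{2}$$

where $e_{n+1}=y_{n+1}-u_n-\theta_n^T\phi_n$ is the prediction error and $\nu_n$ is a dither. We consider the two usual gains:

- stochastic gradient (SG): $R_n=r_nI$, where $r_n=r_{n-1}+|\phi_n|^2$;
- least squares (LS): $R_n=R_{n-1}+\phi_n\phi_n^T$.

The initial conditions $\phi_1$, $\theta_1$, and $R_0>0$ are arbitrary. The classical algorithms have $\nu_n=0$. The loop is called *stable* if $\sum_{t\le n}(y_t^2+u_t^2)=O(n)$.

One line of work makes stochastic assumptions on $w_n$. Goodwin, Ramadge, and Caines [6] proved stability and optimality of an SG regulator, and Guo and Chen [8] did so for LS and extended least squares. Rates and unknown input gains are treated in [7] and, recently, in [10]. In these results $w_n$ is a martingale difference sequence, or a moving average of one subject to a positive real condition. The differential equation method [11] allows more general noise, but it presupposes that the estimates keep returning to the region where the loop is stable.

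A second line of work allows arbitrary bounded disturbances. The classical algorithms can then fail, because the estimates drift and the output bursts. See Egardt [4] and, for the LS regulator, Xu and Li [17]. The known remedies include dead zones, leakage, and projection onto a set known to contain $\theta_*$ (e.g., [4], [13], [15]). In particular, Praly, Lin, and Kumar [15] obtained stability without a positive real condition for a redesigned estimator. Closest to our work is that of Radenkovic and Ydstie [16], who stop the drift with an external excitation that is persistent and sufficiently strong relative to the disturbance.

We show that the estimator need not be changed, and that a dither as small as $n^{-\log n}$ is enough. Such a dither is summable, so it supplies no persistent excitation. For minimum phase coprime plants, it makes the SG regulator almost surely stable under every bounded disturbance of positive power, with no prior bound on the parameter or the disturbance. For almost all such plants, it makes the LS regulator stable under colored noise with any given spectral density that is bounded away from zero. We also obtain a necessary and sufficient noise condition for $\theta_n\to\theta_*$ when $q\ge1$, which is the counterpart of the theorem in [9]. To our knowledge, all three results are new. Probability enters in one lemma only, and the rest of the argument is deterministic.

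## II. NOISE CONDITIONS AND MAIN RESULT

As in [9], it helps to think of an adversary who chooses the disturbance. To cause a large burst, the adversary must first steer $\theta_n$ far into the region where the loop is unstable. Since the gain is small, this takes a long time. Throughout that time the unstable loop must be kept in balance, because a premature burst would pull the estimate back. An adversary who knows the initial conditions can compute a disturbance that does this. However, the balance has to be exponentially precise, and any small input that the adversary cannot foresee destroys it. With such an input, the estimate is close to the stability region at most times, and on long intervals the loop responds to the disturbance like a fixed causal filter. Convergence then depends only on the sample correlations of the disturbance.

Put $w_t=0$ for $t\le1$ and $W_n=\sum_{t\le n}w_{t+1}^2$.

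*Definition 1 (Spectral Density):* The sequence $w_n$ has the normalized spectral density $f$ if, for every $j\ge0$,

$$\lim_{n\to\infty}\frac1{W_n}\sum_{t\le n}w_tw_{t+j}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\omega}f(\omega)\,d\omega .$$

It is *white* if this holds with $f=1$.

When $W_n$ is of exact order $n$, whiteness says that $n^{-1}\sum_{t\le n}w_tw_{t+j}\to0$ for each $j\ge1$. This is the Kushner–Clark condition, with gains $1/n$, for each of the sequences $w_nw_{n+j}$ (see [3]). An example is $w_n=\cos(\pi\sqrt2\,n^2)$.

Let $z$ denote both the backward shift and a complex variable. For $v\in\mathbb R^d$ write

$$G_v(z)=\sum_{i=1}^pv_iz^{i-1},\qquad H_v(z)=\sum_{i=1}^qv_{p+i}z^{i-1},\qquad B_v=1+zH_v$$

so that $v^T\phi=G_vy+zH_vu$. Put $G=G_{\theta_*}$, $B=B_{\theta_*}$, and $A=1-zG$. The plant is then $Ay=zBu+w$, and the fixed controller with parameter $\theta$ is $B_\theta u+G_\theta y=0$.

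*Definition 2 (Minimal Controller):* The controller $\theta$ is *minimal* if $B_\theta$ and $G_\theta$ are coprime and either $\deg B_\theta=q$ or $\deg G_\theta=p-1$.

Our main result has three parts. Parts a) and b) concern stability of the two algorithms, and Part c) characterizes convergence for both.

*Theorem 1:* Consider the conditions:

A1) $\liminf_n W_n/n>0$ and $\lim_{K\to\infty}\limsup_n n^{-1}\sum_{t\le n}w_t^2\,1\{|w_t|>K\}=0$;

A2) the $\nu_n$ are independent and uniform on $[-\sigma_n,\sigma_n]$, where $0<\sigma_n\le1$, $\sigma_n\to0$, and $\log(1/\sigma_n)=o(n^{1/20})$;

B1) $B$ has no zeros in $|z|\le1$;

B2) $A$ and $B$ are coprime, and either $\deg A=p$ or $\deg B=q$;

C1) the controller $\theta_*$ is minimal.

Let $\mathcal P_1$ be the set of $\theta_*$ satisfying B1) and B2), and let $\mathcal P_2$ be the subset that also satisfies C1). Fix a sequence $w_n$ satisfying A1), let $\nu_n$ satisfy A2), and fix any initial conditions.

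a) For SG and every $\theta_*\in\mathcal P_1$, almost surely $\theta_n$ is bounded and

$$\limsup_{n\to\infty}\frac1{W_n}\sum_{t\le n}(y_{t+1}^2+u_t^2)\le\Gamma$$

where $\Gamma<\infty$ depends only on the plant.

b) Suppose $w_n$ has a spectral density $f$ with $\inf f>0$. There is a Lebesgue null set $\mathcal N_f\subset\mathbb R^d$ such that, for LS and every $\theta_*\in\mathcal P_1\setminus\mathcal N_f$, almost surely $\theta_n$ is bounded and the loop is stable. The set $\mathcal N_f$ is empty if $q=0$. If $f$ is proportional to $|M(e^{i\omega})|^2$, where $M$ is a real polynomial of degree at most $p$ with $M(0)=1$ and no zeros in $|z|\le1$, then $\mathcal N_f$ contains only plants whose minimum variance controller $Bu+z^{-1}(M-A)y=0$ is not minimal.

c) For either algorithm, if $w_n$ is white and $\theta_*\in\mathcal P_2$, then almost surely

$$\theta_n\to\theta_*\qquad\text{and}\qquad\frac1n\sum_{t\le n}(y_t-w_t)^2\to0 .$$

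If $q\ge1$ and $w_n$ is not white, then for almost every $\theta_*$ satisfying B1) we have $\theta_n\not\to\theta_*$, whatever the initial conditions and the values of the dither. Hence, for $q\ge1$, $\theta_n\to\theta_*$ almost surely for every $\theta_*\in\mathcal P_2$ iff $w_n$ is white.

We make some remarks before the proof. Condition A1) holds for every bounded sequence of positive lower power. It also holds for almost every path of a nonzero stationary ergodic process with finite variance. By Fubini's theorem, the results apply to random disturbances that are independent of the dither. Thus Part b) covers ordinary least squares applied to an ARMAX plant, the situation of [1], with no positive real condition on $M$.

Condition B1) is the minimum phase assumption. Conditions B2) and C1) exclude only a null set of plants, and C1) is the usual identifiability condition for regulation. The disturbance may be chosen with full knowledge of the plant, the algorithm, the initial conditions, and the amplitudes $\sigma_n$. It may not depend on the values of the dither. The Appendix shows that Part a) is false when $\nu_n=0$.

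## III. PROOF OF THE MAIN RESULT

The proof uses four lemmas. The letters $c$ and $C$ denote positive constants that do not depend on time; in Lemmas 1 and 2 they are not random. Condition A1) is used through two consequences: $cn\le W_n\le Cn$ for large $n$, and any set of $o(n)$ times contributes $o(n)$ to $W_n$.

Define

$$\eta_n=(\theta_*-\theta_n)^T\phi_n,\qquad \ell_n=\phi_n^TR_{n-1}^{-1}\phi_n,\qquad \alpha_n=\frac{e_{n+1}^2}{1+\ell_n}$$

and $E_n=|\phi_n|^2+u_n^2+y_{n+1}^2$. Then $e_{n+1}=\eta_n+w_{n+1}=y_{n+1}-\nu_n$ and

$$y_{n+1}=\eta_n+\nu_n+w_{n+1},\qquad u_n=-\theta_*^T\phi_n+\eta_n+\nu_n. \tag{3}$$

Thus $\phi_n$ is the state of a fixed linear system driven by $\eta_n+\nu_n$ and $w_{n+1}$. Its nonzero eigenvalues are the reciprocals of the zeros of $B$. By B1), there are a positive definite quadratic form $L_n=L(\phi_n)$ and $\lambda\in(0,1)$ such that

$$L_{n+1}\le\lambda L_n+C(\eta_n^2+\nu_n^2+w_{n+1}^2) \tag{4}$$

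where $L$, $\lambda$, and $C$ depend only on the plant. By (1), $E_n\le C(L_n+L_{n+1}+w_{n+1}^2)$.

Let $T_s=\lceil s^{1/20}\rceil$. Call a time $s$ *calm* if

$$E_t\le s^{1/10}\quad\text{and}\quad\ell_t\le s^{-2/5}\qquad\text{for } s\le t\le s+T_s .$$

The first lemma records the standard identities for the two algorithms and shows that most times are calm. We write $|x|_R^2=x^TRx$.

*Lemma 1 (Energy Balance):* Assume A1), B1), and $|\nu_n|\le1$.

a) For SG, $V_n=|\theta_n-\theta_*|^2$ satisfies

$$V_{n+1}=V_n+(w_{n+1}^2-\eta_n^2-\alpha_n)/r_n. \tag{5}$$

b) For LS and every $\theta$,

$$|\theta-\theta_1|_{R_0}^2+\sum_{t<n}(y_{t+1}-u_t-\theta^T\phi_t)^2=\sum_{t<n}\alpha_t+|\theta-\theta_n|_{R_{n-1}}^2. \tag{6}$$

Moreover,

$$\sum_{t\le n}\alpha_t\le Cn,\qquad\sum_{t\le n}\min(E_t,\sqrt n)\le Cn. \tag{7}$$

c) For both algorithms, $|\theta_n|\le C\sqrt n$. For all large $n$, at most $2n^{0.99}$ of the times $s\le n$ fail to be calm, provided in the SG case that $r_n\le n^{1.01}$.

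*Proof:* For both algorithms, $\phi_n^TR_n^{-1}\phi_n=\ell_n/(1+\ell_n)$. Expanding the square gives (5), and completing the square gives (6) by induction. Taking $\theta=\theta_*$ in (6) gives the first bound in (7). The bound on $|\theta_n|$ follows from (5) and (6).

For the second bound in (7), we start from an inequality of Guo and Chen [8]. The numbers

$$\delta_t=\operatorname{tr}(R_{t-1}^{-1}-R_t^{-1})=|R_{t-1}^{-1}\phi_t|^2/(1+\ell_t)$$

are summable, and $\delta_t|\phi_t|^2\ge\ell_t^2/(1+\ell_t)\ge\ell_t-1$. Hence $e_{t+1}^2\le\alpha_t(2+\delta_t|\phi_t|^2)$, and (4) gives

$$L_{t+1}\le(\lambda+b_t)L_t+g_t,\qquad b_t=C\alpha_t\delta_t,\quad g_t=C(1+\alpha_t+w_{t+1}^2).$$

Here $\sum_{t\le n}g_t\le Cn$, and $\sum_{t\le n}\sqrt{b_t}\le C\sqrt n$ by the Cauchy–Schwarz inequality. Using $\log(1+x)\le\min(x,\sqrt x)$ for $x\ge0$, we obtain

$$\log\frac{\sqrt n+L_{t+1}}{\sqrt n+L_t}\le-\frac{(1-\lambda)L_t}{\sqrt n+L_t}+\sqrt{\frac{b_t}\lambda}+\frac{g_t}{\lambda\sqrt n}.$$

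Summing over $t\le n$ gives $\sum_{t\le n}\min(L_t,\sqrt n)\le Cn$, which proves (7). It also gives $\log(1+L_{n+1})\le C\sqrt n$, so that

$$\sum_{t\le n}\log(1+\ell_t)=\log(\det R_n/\det R_0)\le C\sqrt n .$$

For SG, we have $\sum_{t<n}E_t\le C(r_n+n)$ and $\sum_{t\le n}\log(1+\ell_t)=\log(r_n/r_0)$. So in both cases of c), only $O(n^{0.911})$ times $t<n$ have $E_t>n^{0.099}$ or $\ell_t>n^{-0.4}$. If $n^{0.99}\le s<n-T_n$ and $s$ is not calm, then $[s,s+T_n]$ contains such a time. There are therefore $O(n^{0.961})$ such $s$, and c) follows. □

The second lemma is the only place where the dither is used. It says that an unstable loop cannot stay calm. The idea that noise repels an algorithm from unstable sets is familiar from [14], and the role of repelling sets in bursting is described in [5].

The characteristic polynomial of the loop with fixed controller $\theta$ is

$$\chi_\theta=AB_\theta+zBG_\theta=A+z\pi_\theta,\qquad\text{where }\pi_v=AH_v+BG_v .$$

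By B2), $v\mapsto\pi_v$ is a bijection from $\mathbb R^d$ onto the real polynomials of degree less than $d$. Since $\chi_\theta(0)=1$, a positive lower bound on the moduli of the zeros of $\chi_\theta$ bounds its coefficients, and hence bounds $\theta$. In particular,

$$\mathcal S=\{\theta:\chi_\theta\text{ has no zeros in }|z|<1\}$$

is compact.

*Lemma 2 (Repulsion):* Assume A1), A2), B1), and B2). For either algorithm, almost surely $\operatorname{dist}(\theta_s,\mathcal S)\to0$ as $s\to\infty$ through calm times.

*Proof:* Fix $\epsilon\in(0,1)$. By the preceding remarks and Hurwitz's theorem, it is enough to show that, almost surely, there are only finitely many calm $s$ for which $\chi=\chi_{\theta_s}$ has a zero $\zeta$ with $|\zeta|\le1-\epsilon$.

Fix a large $s$, put $T=T_s$, and fix all $\nu_t$ with $t\ne s$. This determines $\theta_s$, $\phi_s$, and $R_{s-1}$. Suppose that $\chi$ has such a zero, and that two values of $\nu_s$ both make $s$ calm. We show that these values are exponentially close. Let $\Delta$ denote differences between the two trajectories.

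Define $\xi$ by $A\xi=\Delta u$, with $\xi_t=0$ for $t<s$. Then $\xi_s=\Delta\nu_s$, and the plant equation gives $\Delta y=zB\xi$. Since $A$ and $zB$ are coprime, $\xi$ is a fixed finite linear combination of present and past values of $\Delta u$ and $\Delta y$. Hence $|\xi_t|\le Cs^{1/20}$ for $t\le s+T$.

The control law can be written as $(B_{\theta_s}u+G_{\theta_s}y)_t=\nu_t-\mu_t$, where $\mu_t=(\theta_t-\theta_s)^T\phi_t$. Therefore

$$(\chi\xi)_t=\Delta\nu_t-\Delta\mu_t,\qquad t\ge s. \tag{8}$$

To estimate $\Delta\mu_t$, let $\psi_t=R_{s-1}^{-1/2}\phi_t$. Since $R_k\le(1+\ell_k)R_{k-1}$, both trajectories satisfy $|\psi_t|\le2s^{-1/5}$ and $|e_{t+1}|\le2s^{1/20}$ on $[s,s+T]$. By (2),

$$\mu_t=\sum_{k=s}^{t-1}\psi_t^T\Big(I+\sum_{j=s}^k\Psi_j\Big)^{-1}\psi_k\,e_{k+1}$$

where $\Psi_j=|\psi_j|^2I$ for SG and $\Psi_j=\psi_j\psi_j^T$ for LS. The differences of all the $\psi$'s and $e$'s in this formula are at most $C\max_{j<t}|\xi_j|$. The inverse matrices have norm at most one, and they differ by at most $4s^{-1/5}\sum_{j=s}^k|\Delta\psi_j|$. Changing one factor at a time, we find that each summand changes by at most $Cs^{-3/20}\max_{j<t}|\xi_j|$. Thus

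$$|\Delta\mu_t|\le Cs^{-1/10}\sum_{j<t}|\xi_j|,\qquad s\le t\le s+T. \tag{9}$$

Let $X(z)=\sum_{j=0}^T\xi_{s+j}z^j$ and $\Phi(z)=\sum_{j=0}^T\Delta\mu_{s+j}z^j$. By (8),

$$\chi X=\Delta\nu_s-\Phi+\Omega \tag{10}$$

where $\Omega$ contains only the powers $z^{T+1},\dots,z^{T+d}$. Its coefficients are at most $Cs$ in modulus, since $|\theta_s|\le C\sqrt s$.

Choose $\rho\in[1-\epsilon/2,1-\epsilon/4]$ at distance at least $\epsilon/(8d+8)$ from the moduli of all zeros $\zeta_i$ of $\chi$. Since $\chi=\prod_i(1-z/\zeta_i)$, we have $|\chi|\ge c$ on $|z|=\rho$, where $c$ depends only on $\epsilon$ and $d$. Let $\|\cdot\|_\rho$ be the normalized $L^2$ norm on this circle. Then (10) gives

$$\|X\|_\rho\le C(|\Delta\nu_s|+\|\Phi\|_\rho+\|\Omega\|_\rho)$$

while (9) and Young's convolution inequality give $\|\Phi\|_\rho\le Cs^{-1/10}\|X\|_\rho$. Hence, for large $s$,

$$\|\Phi\|_\rho\le Cs^{-1/10}(|\Delta\nu_s|+\|\Omega\|_\rho).$$

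Now evaluate (10) at $\zeta$. The left side vanishes, and $\zeta$ lies at least $\epsilon/2$ inside the circle. Cauchy's formula gives $|\Delta\nu_s|\le C(\|\Phi\|_\rho+\|\Omega\|_\rho)$. For large $s$ we conclude that

$$|\Delta\nu_s|\le C\|\Omega\|_\rho\le Cs(1-\epsilon/4)^T .$$

By Fubini's theorem, the probability that $s$ is calm and $\chi$ has a zero in $|z|\le1-\epsilon$ is at most $Cs(1-\epsilon/4)^{T_s}/\sigma_s$. This is summable by A2), and the Borel–Cantelli lemma applies. □

From now on, except in the necessity proof, we fix a realization of the dither for which Lemma 2 holds.

Next we describe the response of the loop over long intervals. Since bursts have not yet been controlled, we use only correlations with the disturbance. Suppose $w_n$ has spectral density $f$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f\,d\omega/2\pi)$, with $z=e^{i\omega}$. Let $n\to\infty$ along some sequence, and let $J\subset[1,n]$ be an interval, depending on $n$, with $W_J=\sum_{t\in J}w_{t+1}^2\ge cn$.

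The *energy* of a signal is its sum of squares over $[1,n]$. Call a signal $x$, which may depend on $n$, *tame* if it agrees outside a set of $o(n)$ times with a signal $\bar x$ of energy $O(n)$. For a real Laurent polynomial $P$, Definition 1 gives $W_J^{-1}\sum_{t\in J}(Pw)_t^2\to\|P\|^2$. By a diagonal argument and the Riesz theorem, along a subsequence there is a unique $\hat x$ in the closure of these polynomials such that

$$\frac1{W_J}\sum_{t\in J}\bar x_t(Pw)_t\to\langle\hat x,P\rangle\ \text{ for all }P,\qquad\|\hat x\|^2\le\liminf\frac1{W_J}\sum_{t\in J}\bar x_t^2. \tag{11}$$

We call $\hat x$ the *response* of $x$ on $J$. By A1) and the Cauchy–Schwarz inequality, it does not depend on the choice of $\bar x$. The response of $w$ is $1$, and that of $zx$ is $z\hat x$. Responses also respect linear combinations with convergent coefficients. In particular, if $y$ and $u$ are tame, their responses $Y$ and $U$ satisfy

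$$AY-zBU=1. \tag{12}$$

Fix a large integer $N$. If all but $o(n)$ times are calm, we can choose calm times $t_1<\dots<t_N\le n$ with $W_{t_i}/W_n\to i/N$. Let $J_i=[t_i,t_{i+1})$. Passing to a subsequence, let

$$\theta^i=\lim\theta_{t_i}\in\mathcal S,\qquad a_i=\lim\frac N{W_n}\sum_{t\in J_i}\alpha_t$$

and let $Y_i,U_i$ be the responses of $y,u$ on $J_i$. The third lemma says that on most of these intervals the controller is effectively frozen at $\theta^i$.

*Lemma 3 (Frozen Loop):* Under the assumptions of Lemma 2, suppose $w_n$ has a spectral density. In the SG case, suppose also that $cn\le r_n\le Cn$. Then $y$ and $u$ are tame, the construction above is possible, and $\|Y_i\|^2\le a_i$. Moreover,

$$\|B_{\theta^i}U_i+G_{\theta^i}Y_i\|^2\le N^{-1/4} \tag{13}$$

for all but $CN^{3/4}$ indices $i$, where $C$ does not depend on $N$ or on the subsequence.

*Proof:* In the SG case, $r_n\le Cn$ implies (7). So for both algorithms, all but $o(n)$ times are calm, the sum of $E_t$ over calm $t\le n$ is $O(n)$, and $\sum_ia_i\le CN$. This gives the first two claims. At calm times, $\alpha_t=(1+o(1))(y_{t+1}-\nu_t)^2$, so (11) gives $\|Y_i\|^2\le a_i$.

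By the control law and (11), the left side of (13) is at most

$$D_i=\limsup\frac N{W_n}\sum_{t\in J_i,\ t\text{ calm}}\big((\theta_t-\theta_{t_i})^T\phi_t\big)^2 .$$

We pass to a further subsequence so that the limits below exist.

For SG, let $\beta_i=\lim(N/W_n)\sum_{t\in J_i}(1+E_t)$, so that $\sum_i\beta_i\le CN$. Since $r_{t_i}\ge ciW_n/N$, (2) gives $|\theta_t-\theta_{t_i}|\le C\beta_i/i+o(1)$ on $J_i$. Hence $D_i\le C\beta_i^3/i^2$. All but $CN^{3/4}$ indices have $\beta_i\le N^{1/4}$ and $i\ge N^{3/4}$, and (13) follows.

For LS, let

$$Q_i=\frac IN+\lim\frac1{W_n}\sum_{t<t_i,\ t\text{ calm}}\phi_t\phi_t^T,\qquad\tau_i=\operatorname{tr}\big(Q_i^{-1}(Q_{i+1}-Q_i)\big).$$

The left side of (6) is nondecreasing in $n$. Evaluating it at $\theta_t$ gives $|\theta_t-\theta_s|_{R_{s-1}}^2\le\sum_{s\le k<t}\alpha_k$ for $s\le t$. The estimates are bounded at calm times, so

$$|\theta_t-\theta_{t_i}|_{Q_i}^2\le(a_i+C)/N+o(1)$$

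uniformly over calm $t\in J_i$. The Cauchy–Schwarz inequality now gives $D_i\le(a_i+C)\tau_i$. On the other hand,

$$\sum_i\log(1+\tau_i)\le\log(\det Q_N/\det Q_1)\le d\log(CN).$$

So all but $CN^{3/4}$ indices have $a_i+C\le N^{1/4}$ and $\tau_i\le N^{-1/2}$, and (13) follows. □

The last lemma concerns the exceptional plants in Part b). For a controller $\theta$, cancel the common factor of $(B_\theta,G_\theta)$ to get a coprime pair $(B_0,G_0)$ with $B_0(0)=1$. Let $k$ be the largest integer such that $\deg B_0\le q-k$ and $\deg G_0\le p-1-k$, where $\deg0=-\infty$. Then $\theta$ is minimal iff $k=0$. Put

$$m=d-k,\qquad\chi_0=AB_0+zBG_0,\qquad\Lambda v=B_0G_v-zG_0H_v .$$

We have $\deg\chi_0\le m$ and $\deg\Lambda v<m$. The kernel of $\Lambda$ consists of the vectors with $H_v=DB_0$ and $G_v=zDG_0$, where $D$ is a polynomial of degree less than $k$. For these vectors, $\pi_v=D\chi_0$. By counting dimensions, $\Lambda$ maps onto the polynomials of degree less than $m$.

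Define $\mathcal N_f$ as the set of $\theta_*$ for which there is a nonminimal controller such that $\chi_0$ has no zeros in $|z|\le1$ and

$$\int_{-\pi}^{\pi}z^{-j}B_0(z)\,\frac{f(\omega)}{|\chi_0(z)|^2}\,d\omega=0,\qquad j=1,\dots,m. \tag{14}$$

These equations say that a controller of reduced order leaves the output uncorrelated with the regressor, so that it is an equilibrium of the estimator.

*Lemma 4 (Exceptional Plants):* If $\inf f>0$, then $\mathcal N_f$ has measure zero, and it is empty when $q=0$. If $f$ is proportional to $|M|^2$ as in Theorem 1b), then every plant in $\mathcal N_f$ has a nonminimal minimum variance controller.

The proof does not involve the algorithm and is given in the Appendix.

*Proof of Theorem 1: Part a):* We bound the gain, then the estimates, and then the signals.

*Step 1 ($r_n\ge cn$):* We may suppose that $r_n\le n^{1.01}$. Then all but $o(n)$ times $t<n$ are calm. At those times $\theta_t$ is bounded, so (3) gives $w_{t+1}^2\le C(|\phi_t|^2+|\phi_{t+1}|^2+\nu_t^2)$. Summing, we get $W_n\le Cr_n+o(n)$.

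*Step 2 ($V_n$ is bounded):* Let $s$ be the last calm time not exceeding $n$, or $s=1$ if there is none. By Lemma 1c), every large $t\in(s,n]$ with $t-s>2t^{0.99}$ has $r_t>t^{1.01}$. Hence (5) and Step 1 give, for large $s$,

$$V_n\le V_s+\frac Cs\sum_{s\le t\le s+3s^{0.99}}w_{t+1}^2+\sum_{t\ge s}t^{-1.01}w_{t+1}^2 .$$

By A1), the last two terms tend to zero as $s\to\infty$. For each fixed $s$, the same argument bounds $V_n$ independently of $n$. Thus $V_\infty=\limsup V_n$ is finite. If there are infinitely many calm times, Lemma 2 gives

$$V_\infty\le\max_{\theta\in\mathcal S}|\theta-\theta_*|^2. \tag{15}$$

*Step 3 (the power gain):* The principle that bounded estimates yield stability is classical [4], [12]. We need a quantitative form. Let $Z_n=W_n+\sum_{t\le n}\eta_t^2$. By (3) and (4), for large $n$ we have $W_n\le2W_{n-1}$ and

$$\tfrac12Z_{n-1}-\tfrac52W_{n-1}\le\sum_{t<n}y_{t+1}^2\le r_n\le C_1Z_{n-1}$$

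where $C_1$ depends only on the plant. Let $K=\max(10,32C_1)$.

Suppose $s$ is large and $Z_t>KW_t$ throughout $[s,n]$. Then $r_t\ge KW_t/8$ for $s<t\le n$. By (5),

$$\log\frac{Z_n}{Z_s}\le C_1\sum_{t=s+1}^n\frac{\eta_t^2+w_{t+1}^2}{r_t}\le C_1V_{s+1}+2C_1\sum_{t=s+1}^n\frac{w_{t+1}^2}{r_t}\le C_1V_{s+1}+\frac12\log\frac{W_n}{W_s}.$$

Since $W_n\to\infty$, every excursion of $Z_n/W_n$ above $K$ must end. If an excursion begins at $s$, then $\eta_s^2\le V_sr_s$ gives $Z_s/W_s\le K(1+C_1V_s)$. Therefore

$$\limsup Z_n/W_n\le K(1+C_1V_\infty)e^{C_1V_\infty}.$$

In particular $r_n=O(n)$, so there are infinitely many calm times and (15) holds. The last bound thus depends only on the plant, and Part a) follows from (3).

*Part b):* The main task is to show that $R_n\ge cnI$. Suppose not. Then along a subsequence there are unit vectors $v_n\to v$ such that the signal $v_n^T\phi$ has energy $o(n)$. We show in three steps that $\theta_*\in\mathcal N_f$.

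*Step 1 (a controller of reduced order):* On any interval for which responses are defined, and along any further subsequence, we have $G_vY+zH_vU=0$. Together with (12), this gives

$$Y=H_v/\pi_v,\qquad U=(AY-1)/(zB).$$

So $Y$ and $U$ do not depend on the interval or the subsequence. Choose an index satisfying (13) for each large $N$, and let $N\to\infty$. By compactness of $\mathcal S$, some $\theta\in\mathcal S$ satisfies $B_\theta U+G_\theta Y=0$. Using the reduced pair of this controller,

$$Y=B_0/\chi_0,\qquad U=-G_0/\chi_0 .$$

It follows that $\Lambda v=0$, so $\theta$ is not minimal. Since $\chi_0$ divides $\chi_\theta$, it has no zeros in $|z|<1$. It has none on $|z|=1$ either, because $Y$ and $U$ are square integrable, $\inf f>0$, and $B_0,G_0$ are coprime.

*Step 2 (regressors that are free of bursts):* Fix $j\in\{0,\dots,m-1\}$. We construct a bounded sequence $v_n'$ such that

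$$v_n'^T\phi-(z^j/\chi_0)w\quad\text{has energy }o(n). \tag{16}$$

Write $\pi_v=PS$, where $P$ is monic with all its zeros in $|z|\le1$, and $S$ has no zeros there. Since $\pi_v=D\chi_0$ with $\deg D<k$, the polynomial $P$ has degree less than $k$. It is also coprime to $\chi_0$. By Hurwitz's theorem, $\pi_{v_n}=P_nS_n$, where $P_n\to P$ is monic of the same degree and $S_n\to S$.

Choose $v'$ with $\Lambda v'=z^j$. Adding elements of $\ker\Lambda$ changes $\pi_{v'}$ by $D'\chi_0$, where $D'$ is any polynomial of degree less than $k$. We may therefore arrange that $\pi_{v'}=P\tilde S$ for a polynomial $\tilde S$. Define $v_n'\to v'$ by $\pi_{v_n'}=P_n\tilde S$.

For any vector $a$, the plant equation gives $B\,(a^T\phi)=\pi_ay-H_aw$. Applying this to $v_n$ and $v_n'$ and eliminating $y$, we get

$$BS_n\,(v_n'^T\phi)=B\tilde S\,(v_n^T\phi)+(\tilde SH_{v_n}-S_nH_{v_n'})\,w$$

after a fixed number of initial times. The impulse responses of $1/(BS_n)$ decay at a uniform exponential rate and converge in $\ell^1$. Hence, up to energy $o(n)$, the signal $v_n'^T\phi$ equals $Fw$ for a fixed stable rational filter $F$. Taking responses gives $F=G_{v'}Y+zH_{v'}U=z^j/\chi_0$, which proves (16).

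*Step 3 (the normal equations):* Take an index $i$ satisfying (13), and put $s=t_i$. By (6), the residuals $x_t=y_{t+1}-u_t-\theta_s^T\phi_t$ satisfy

$$\sum_{t<s}x_t^2=O(n),\qquad\sum_{t<s}\phi_tx_t=R_0(\theta_s-\theta_1)=O(1).$$

Multiply the second relation by $v_n'^T$ and use (16). Approximating $z^j/\chi_0$ by polynomials in (11), we find that the response of $x$ on $[1,s)$ is orthogonal to $z^j/\chi_0$. This response is $z^{-1}Y-(B_{\theta^i}U+G_{\theta^i}Y)$. Therefore

$$|\langle z^{-1}B_0/\chi_0,\ z^j/\chi_0\rangle|\le N^{-1/8}\|1/\chi_0\| .$$

Letting $N\to\infty$ gives (14), so $\theta_*\in\mathcal N_f$.

*Step 4 (stability):* For $\theta_*\notin\mathcal N_f$ we now have $R_n\ge cnI$. Taking $\theta=\theta_*$ in (6) shows that $\theta_n$ is bounded. Also $\ell_t\le CL_t/t$, so (4) gives

$$L_{t+1}\le\lambda(1+C\alpha_t/t)L_t+C(1+\alpha_t+w_{t+1}^2).$$

By (7) and summation by parts, $\sum_{t=s}^n\alpha_t/t\le C(1+\log(n/s))$. Hence

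$$\prod_{t=s}^n\lambda(1+C\alpha_t/t)\le C\lambda^{n-s}(1+n-s)^C .$$

The right side is summable in $n-s$. It follows that $\sum_{t\le n}L_t=O(n)$, and so the loop is stable. The claims about $\mathcal N_f$ are Lemma 4.

*Part c):* First note that if $\theta_n\to\theta_*$, then $\eta_n^2\le o(1)L_n$. By (4), this implies

$$\sum_{t\le n}|\phi_t|^2=O(n),\qquad\sum_{t\le n}\eta_t^2=o(n) \tag{17}$$

and hence $\sum_{t\le n}(y_t-w_t)^2=o(n)$. So only convergence of the estimates is at issue.

($\Leftarrow$) Let $f=1$ and $\theta_*\in\mathcal P_2$. Lemma 3 applies to both algorithms, by Part a).

If $\theta\in\mathcal S$ and $B_\theta/\chi_\theta$ is square integrable, then this function has no poles in $|z|\le1$ and equals one at the origin. Its norm is therefore at least one. Equality forces $\chi_\theta=B_\theta$, that is, $GB_\theta=BG_\theta$. By C1), this means $\theta=\theta_*$.

Consequently, for each $\epsilon>0$ there is $\kappa>0$ such that, for large $N$, every index satisfying (13) has

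$$a_i\ge1-\epsilon,\qquad\text{and}\qquad a_i\ge1+\kappa\ \text{ if }|\theta^i-\theta_*|^2\ge\epsilon. \tag{18}$$

Indeed, take any sequence of such indices, with $N\to\infty$, along which $a_i$ is bounded. We may assume that $\theta^i\to\theta\in\mathcal S$ and that $Y_i$ converges weakly. By (12) and (13), the weak limit is $B_\theta/\chi_\theta$. Thus $\liminf a_i\ge\|B_\theta/\chi_\theta\|^2$, which gives (18).

For LS, the first inequality in (18) and Lemma 3 give $\liminf W_n^{-1}\sum_{t<n}\alpha_t\ge1$. By (6), $|\theta_n-\theta_*|_{R_{n-1}}^2=o(n)$. Lemma 4 with $M=1$ shows that $\theta_*\notin\mathcal N_f$, so $R_n\ge cnI$ by the proof of Part b). Hence $\theta_n\to\theta_*$.

For SG, suppose that $V_\infty>0$, and apply Lemma 3 along a subsequence with $V_n\to V_\infty$. Put $V^i=|\theta^i-\theta_*|^2\le V_\infty$ and, along a further subsequence, $\rho_i=\lim r_{t_i}/W_n$. The $\rho_i$ are nondecreasing and satisfy $ci/N\le\rho_i\le C$. By (5), $V^N=V_\infty$ and

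$$V^{i+1}\le V^i+\frac1N\Big(\frac1{\rho_i}-\frac{a_i}{\rho_{i+1}}\Big). \tag{19}$$

In particular, $V^{i+1}\le V^i+C/i$. So there is $h\in(0,1/2)$, independent of $N$, such that $V^i\ge V_\infty/2$ for $i\ge i_0=\lceil(1-h)N\rceil$. Sum (19) from $i_0$ to $N-1$, and use (18) with $\epsilon=V_\infty/2$. This gives

$$0\le V^N-V^{i_0}\le\frac1{N\rho_{i_0}}+\frac1N\sum_{i=i_0}^{N-1}\frac{1-a_i}{\rho_{i+1}}\le CN^{-1/4}-ch\kappa$$

which is impossible for large $N$. Hence $\theta_n\to\theta_*$.

($\Rightarrow$) Suppose $q\ge1$ and $w_n$ is not white. Choose a subsequence, depending only on $w$, along which $n^{-1}\sum_{t\le n}w_tw_{t+j}\to\gamma_j$ for all $j\ge1$, with some $\gamma_j\ne0$. The sequence $\gamma_j$ is bounded.

Assume that $\theta_n\to\theta_*$ for some initial conditions and some values of the dither. As in the necessity proof of [9], we read the noise off the increments of the algorithm. Summation by parts and (17) give

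$$\sum_{t\le n}\phi_te_{t+1}=\sum_{t\le n}R_t(\theta_{t+1}-\theta_t)=o(n).$$

By (3) and (17), up to signals of energy $o(n)$ we have $e=y=w$ and $u=-(G/B)w$. Write $G/B=\sum_{j\ge0}h_jz^j$. The components $y_t$ and $u_{t-1}$ of $\phi_t$ then give

$$\gamma_1=0,\qquad\sum_{j\ge0}h_j\gamma_{j+2}=0. \tag{20}$$

If $\gamma_1\ne0$, no plant satisfies (20). Otherwise, the series in (20) is a real analytic function of $\theta_*$ on the connected open set defined by B1). For $G=1$ and $B=1-bz$ it equals $\sum_jb^j\gamma_{j+2}$, so it does not vanish identically. Hence (20) holds only on a null set of plants. □

## IV. CONCLUSIONS

We have extended the individual-sequence analysis of [9] to self-tuning regulators with a vanishing dither. For the plants and disturbances of Theorem 1, the SG regulator needs no statistical assumption for stability. The LS regulator is stable, outside a null set of plants, under colored noise whose spectral density is bounded away from zero. When $q\ge1$, whiteness of the sample correlations is the exact condition for either algorithm to converge to the true parameter. The drift in the example below depends on a balance so precise that a summable random input destroys it.

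Several questions remain. We do not know whether the LS regulator is stable under A1) alone, or for the plants in $\mathcal N_f$. Part b) also makes no claim that the estimates converge under colored noise. Lemma 2 uses little about the estimator beyond its slow variation, so it may be useful for unknown input gains, longer delays, and pole placement, none of which is treated here.

## APPENDIX

Here we prove Lemma 4 and show that the dither cannot be omitted from Theorem 1a).

*Proof of Lemma 4:* The positivity argument below is the one used for uniqueness in the rational covariance extension problem [2]. The conclusion for $f\propto|M|^2$ is a form of the equilibrium theorem of [1].

If $q=0$, every controller is minimal, so $\mathcal N_f$ is empty. Suppose now that (14) holds, and put $Q=|\chi_0|^2$. Equations (14) say that $B_0$ is the linear prediction error polynomial of order $m$ for the positive density $f/Q$. By the classical theorem on such polynomials, $B_0$ has no zeros in $|z|\le1$.

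Let $\mathcal C$ be the $(m+1)$-dimensional space of real cosine polynomials of degree at most $m$. Its elements $\operatorname{Re}(z^{-j}B_0)$, $1\le j\le m$, are linearly independent. Indeed, if $\operatorname{Re}(B_0\bar P)=0$ on the circle and $P(0)=0$, then the analytic function $P/B_0$ has zero real part, so $P=0$. Consequently, if an even real integrable function $g$ satisfies (14) in place of $f/Q$, there is a constant $\beta$ such that

$$\int\Theta\,(g-\beta f/Q)\,d\omega=0\qquad\text{for all }\Theta\in\mathcal C. \tag{21}$$

We claim that the Jacobian of (14) with respect to the $m$ free coefficients of $\chi_0$ is nonsingular. Let $\dot\chi$ be a variation in its kernel, with $\dot\chi(0)=0$, and let $\dot Q=2\operatorname{Re}(\dot\chi\bar\chi_0)$. Then (21) applies to $g=f\dot Q/Q^2$. Taking $\Theta=\dot Q-\beta Q$ gives

$$\int(\dot Q-\beta Q)^2f/Q^2\,d\omega=0 .$$

So $\operatorname{Re}(\dot\chi/\chi_0)$ is constant on the circle. The function $\dot\chi/\chi_0$ is analytic in the closed disk and vanishes at the origin. Hence $\dot\chi=0$, as claimed.

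Now fix $k\ge1$. Pairs $(B_0,G_0)$ with $B_0(0)=1$, $\deg B_0\le q-k$, and $\deg G_0\le p-1-k$ have $q-k+\max(p-k,0)$ free coefficients, which is fewer than $m$. Consider the open set of triples $(\theta_*,B_0,G_0)$ for which $\Lambda$ has rank $m$ and $\chi_0$ has no zeros in $|z|\le1$. Since

$$\chi_0=B_0+zG_0-z\Lambda\theta_*$$

the map $\theta_*\mapsto\chi_0$ has rank $m$. By the claim, the smooth equations (14) have rank $m$ at each solution. The solutions therefore form a manifold of dimension less than $d$, and its projection on the $\theta_*$ coordinates is null. Taking the union over $k$ shows that $\mathcal N_f$ is null.

Finally, let $f\propto|M|^2$, and put $\chi_1=MB_0$ and $Q_1=|\chi_1|^2$. Then $\deg\chi_1\le m$, and $g=f/Q_1\propto|B_0|^{-2}$ satisfies (14). Taking $\Theta=Q-\beta Q_1$ in (21) gives $\int(Q-\beta Q_1)^2f/(QQ_1)\,d\omega=0$, so $Q=\beta Q_1$. Both $\chi_0$ and $\chi_1$ are free of zeros in $|z|\le1$ and equal one at the origin, so they coincide. Thus $(M-A)B_0=zBG_0$. The minimum variance controller therefore has the reduced pair $(B_0,G_0)$, and it is not minimal. □

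*Instability Without Dither:* Instability under bounded disturbances is known [4], [17]. We include a short construction to show that it occurs under A1).

Let $p=1$, $q=0$, and $\nu_n=0$, so that SG and LS coincide. With $x_n=\theta_*-\theta_n$, the loop is

$$y_{n+1}=x_ny_n+w_{n+1},\qquad x_{n+1}=x_n-y_ny_{n+1}/r_n .$$

Take $r_0=x_1=y_1=1$. The disturbance alternates between active intervals and rest intervals.

An active interval starts with $0<x_n\le1$ and $0<|y_n|\le1$. During it, choose $w_{n+1}$ so that $y_{n+1}=-\operatorname{sgn}(y_n)/(1+x_n)$. Then $0<x_{n+1}-x_n\le1$ and $|w_{n+1}|\le2$. After the first step, $|w_{n+1}|\ge1$ as well. If the interval continued forever, $x_n$ would tend to infinity, since otherwise its increments would be at least $c/n$.

End the $j$th active interval at a time $N$ so large that the interval covers $[N/2,N]$, $x=x_N\ge j+4$, and $r=r_{N-1}\le2N$. Then $x\le N$ and $r\ge cN/x^2$, where $c$ is an absolute constant.

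In the rest interval, put $w_{n+1}=0$. Then $x_n=xr/r_{n-1}$ and $y_{n+1}=x_ny_n$. Let $s\ge N$ be the first time with $r_s\ge2r$. For $N\le n\le s$ we have $x_n\ge x/2\ge2$. Hence $s-N=O(\log N)$ and $r_s\le3y_s^2$, and so

$$|y_{s+1}y_{s+2}|=x_{s+1}x_s^2y_s^2\ge x^3r/12\ge cxN/12. \tag{22}$$

It follows that $x_{s+3}\le6/x^2<1/2$. Since $|y_{s+3}|$ is bounded by a fixed power of $N$, we have $0<|y_n|\le1$ after $O(\log N)$ further steps. The next active interval starts there.

The resulting disturbance satisfies $|w_n|\le2$, and $|w_n|\ge1$ on a set of density one, so A1) holds. By (22), $\limsup n^{-1}\sum_{t\le n}y_t^2=\infty$.
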